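# Tuning nonconvex penalized least squares without Gaussian errors: a sharp threshold at half the convexity limit

Claude

*Autonomous unpublished manuscript*

**Abstract** A nonconvex penalty yields a continuous fit as long as its concavity $\omega$, measured against the curvature of the least squares loss, is below one. We show that the limit that matters for distribution-free tuning is one half. Consider any fixed design and any $M$ penalties with $\omega<1/2$. A criterion that refits each estimator once, using an independent copy of the noise, attains at most $C(1-2\omega)^{-2}$ times the best prediction risk, plus a remainder. For fixed $\omega$ and bounded iid errors, the remainder is of order $\log M$ in every dimension. Errors with only a finite variance are allowed, with a larger remainder. If the errors are iid and the rank of the design is at most $c(1-2\omega)^4n$, permuted residuals replace the copy, and the error distribution may be unknown. Over the class of all such penalties the factor has the best possible order, and at $\omega=1/2$ no finite factor is attainable under Rademacher errors. Finally, for a known iid error law with finite variance and any $0<\omega<1$, every fixed number of such estimators can be matched with excess risk $o(n)$ if and only if the characteristic function of the errors has no simple real zero. For laws with a positive density, the same condition governs arbitrary estimators.

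**Keywords** Penalized least squares · Tuning parameter selection · Oracle inequality · Nonconvex penalty · Non-Gaussian errors

## 1 Introduction

Best subset selection is unstable, and Breiman (1996) argued that unstable procedures are hard to tune. This is one reason to replace the $L_0$ penalty by a continuous one, such as SCAD (Fan and Li 2001), MCP (Zhang 2010) or the EXP penalty of Wang et al. (2018). The last paper works with iid errors under moment conditions only. It gives a condition under which the penalized least squares (PLS) objective is convex, and chooses the tuning parameters by a modified BIC aimed at recovering a true model with large coefficients. Criteria of that kind cannot also be rate optimal for prediction (Yang 2005). A basic question remains. Without normality or a signal strength condition, how much nonconvexity can be allowed if the data are to select a fit that predicts about as well as the best candidate?

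The closest results restrict either the estimators or the errors. Bellec (2018) proved sharp oracle inequalities with remainder of order $\log M$ for $M$ affine estimators, including under sub-Gaussian errors. Bellec and Zhang (2021) treated Lipschitz estimators tuned by Stein's unbiased risk estimate. They assume Gaussian errors, and their variance formula contains a term that can be of order $n$. The coupled bootstrap of Oliveira et al. (2021), which develops the little bootstrap of Breiman (1992), also relies on normality. For other distributions Stein's formula is biased (Fathi et al. 2022), although exact versions exist for infinitely divisible laws (Averkamp and Houdré 2006). General oracle inequalities for cross-validation concern random designs and estimators trained on a smaller sample (van der Vaart et al. 2006).

In this paper, we give a criterion that avoids unbiased risk estimation. It compares the minimum of the PLS objective on the data with its minimum on one bootstrap response. It satisfies a constant-factor oracle inequality whenever the concavity of the penalties is less than half of what convexity of the objective permits. When $p/n$ is small, as in Wang et al. (2018), it can be run on iid errors of unknown distribution and finite variance. We prove that no procedure can move the threshold, in the class of all penalties with a given concavity.

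We also determine which known error distributions permit asymptotically exact tuning, on either side of the threshold. The answer depends on the zeros of the characteristic function. It is positive for Student and triangular errors, and negative for uniform errors.

The paper is arranged as follows. Sect. 2 defines the criterion. Sect. 3 gives the oracle inequality and the matching lower bound. Sect. 4 gives the algorithm for an unknown error distribution, and Sect. 5 characterizes the distributions that allow exact tuning. Sect. 6 concludes, and the Appendix contains the proofs.

## 2 Penalized least squares and the refitting criterion

### 2.1 Linear models and the concavity of a penalty

Consider

$$y=\mu+\varepsilon,\qquad \mu=X\beta^*, \tag{1}$$

where $X$ is a fixed $n\times p$ matrix of rank $d\ge1$. Let $H$ be the orthogonal projection onto its column space. No sparsity is assumed. A penalty is a function $P:\mathbb R^p\to(-\infty,\infty]$ for which

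$$\Phi(v)=\min_\beta\Big\{\tfrac12\|v-X\beta\|^2+P(\beta)\Big\} \tag{2}$$

is finite and attained for every $v\in\mathbb R^n$. We say that $P$ has *concavity at most* $\omega\geq 0$ if

$$P(\beta)+\tfrac{\omega}{2}\|X\beta\|^2\quad\text{is convex.}$$

For $\omega<1$, the fitted vector $f(v)=X\hat\beta(v)$ is unique, and $f$ is $(1-\omega)^{-1}$-Lipschitz; see (8).

Convex penalties have $\omega=0$ for every design, including $p>n$. Suppose instead that the smallest eigenvalue $\lambda_{\min}$ of $X^{\rm T}X/n$ is positive. For the EXP penalty,

$$P(\beta)=n\lambda\sum_{i=1}^p\big(1-e^{-|\beta_i|/a}\big),$$

we may take $\omega=\lambda/(a^2\lambda_{\min})$. Thus $\omega<1$ is the condition in Proposition 1 of Wang et al. (2018). In their usual parametrizations, MCP has $\omega=1/(a\lambda_{\min})$ and SCAD has $\omega=1/\{(a-1)\lambda_{\min}\}$. On an orthonormal design, $\omega<1/2$ means $a>2$ for MCP and $a>3$ for SCAD.

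### 2.2 Refitting criterion

Let $P_1,\dots,P_M$ be penalties, for instance those on a grid of values of $(\lambda,a)$. Write $\Phi_j,f_j$ for the corresponding functions, and put

$$\hat\mu_j=f_j(y),\qquad R_j=E\|\hat\mu_j-\mu\|^2 .$$

Suppose that all the penalties have concavity at most $\omega<1/2$, and set $\gamma=1-2\omega$. Let $\tilde\varepsilon$ be a vector that imitates the noise. The same vector is used for all $j$. The *refitting criterion* is

$${\rm RC}_j=\Phi_j(y)-\Phi_j(\hat\mu_j+\tilde\varepsilon)+\frac2\gamma\,\big\|f_j(\hat\mu_j+\tilde\varepsilon)-\hat\mu_j\big\|^2 . \tag{3}$$

We select a minimizer $\hat\jmath$ and report the original fit $\hat\mu_{\hat\jmath}$.

The response $\hat\mu_j+\tilde\varepsilon$ is that of the parametric bootstrap (Efron 2004). The last term of (3) is a bootstrap estimate of the loss, and by itself it can miss a large bias. The difference of the two minima detects that bias.

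## 3 Theoretical properties of the refitting criterion

Throughout, $C$ and $c$ denote positive universal constants whose values may change.

### 3.1 Regularity conditions

We use the following conditions.

(A) There are $M\ge2$ nonrandom penalties, each of concavity at most $\omega<1/2$.

(B) $E\|\varepsilon\|^2<\infty$, and $\kappa>0$ is such that, for all convex 1-Lipschitz functions $\psi_1,\dots,\psi_M$,

$$\|HE\varepsilon\|^2+E\max_{j\le M}\big|\psi_j(H\varepsilon)-E\psi_j(H\varepsilon)\big|^2\le\kappa^2 .$$

(C) The errors are iid, with mean zero and variance $\sigma^2\in(0,\infty)$.

Condition (B) only defines a noise scale, and it allows dependent errors. For $N(0,\Sigma)$ errors it holds with $\kappa^2=C\|\Sigma\|_{\rm op}\log M$. Under (C), define

$$\rho=\inf_{\tau>0}\Big\{\tau^2\log M+d\,E\big[\varepsilon_1^2\,1(|\varepsilon_1|>\tau)\big]\Big\}. \tag{4}$$

If $|\varepsilon_1|\le B$, then $\rho\le B^2\log M$. For sub-Gaussian errors, $\rho=O(\log(2d)\log M)$. If $E|\varepsilon_1/\sigma|^{2+\delta}\le K$, which is the moment condition of Wang et al. (2018), then

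$$\rho\le2\sigma^2(Kd)^{2/(2+\delta)}(\log M)^{\delta/(2+\delta)}.$$

For comparison, ordinary least squares has risk $\sigma^2d$.

### 3.2 Oracle inequality

**Theorem 1** *Suppose that* (A) *and* (B) *hold. Let $\varepsilon'$ be an independent copy of $\varepsilon$, and let $\tilde\varepsilon$ be any random vector on the same probability space. Then, for every $X$ and $\beta^*$,*

$$E\|\hat\mu_{\hat\jmath}-\mu\|^2\le\frac{C}{\gamma^{2}}\min_{j\le M}R_j+\frac{C}{\gamma^{4}}\Big\{\kappa^2+E\|H(\tilde\varepsilon-\varepsilon')\|^2\Big\}. \tag{5}$$

*Under* (C), *one may take $\kappa^2=C\rho$.*

If the error law is known, or one noise-only sample is available, we take $\tilde\varepsilon=\varepsilon'$ and the last term vanishes. The benchmark is the actual risk of the best candidate on the full data. The theorem needs no bound on leverages and no condition on $\beta^*$.

### 3.3 Sharpness of the threshold

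**Theorem 2** *Let $X=(I_p,0)^{\rm T}$ with $p\le n$, let the errors be iid uniform on $\{-1,1\}$, and let $0\le\omega\le1/2$. There are two separable penalties of concavity at most $\omega$ and a set $\Theta\subset\mathbb R^p$ such that*

$$\sup_{\beta^*\in\Theta}\min(R_1,R_2)\le\Big(\frac{1-2\omega}{1-\omega}\Big)^2p,\qquad \inf_{\hat\mu}\sup_{\beta^*\in\Theta}E\|\hat\mu-\mu\|^2\ge p .$$

*The infimum is over all randomized estimators, which may use the error law.*

An oracle inequality with remainder $o(p)$ must therefore have leading factor at least $1/(4\gamma^2)$. This matches (5) up to a universal constant. At $\omega=1/2$ the objectives are still strongly convex and both fits are 2-Lipschitz. Yet the better fit makes no error, while no data-driven procedure improves on the worst-case risk of least squares.

*Remark 1* The failure also occurs for smooth error densities. Add independent $N(0,s^2)$ variables to the errors. At $\omega=1/2$ the oracle risk is then at most $4s^2p$, by the Lipschitz property. The lower bound $p$ persists, because an estimator could have added this noise itself.

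## 4 Implementation: unknown error distribution

We obtain $\tilde\varepsilon$ by permuting residuals, a device familiar from Freedman and Lane (1983). Only a fraction of about $d/n$ of the squared error of the pilot fit returns to the column space after permutation. Repeating the selection therefore removes the effect of the pilot at a geometric rate.

**Algorithm 1** Refitting with permuted residuals

1. Compute $\hat\mu_1,\dots,\hat\mu_M$, and set $\hat\mu^{(0)}=Hy$.
2. For $l=1,\dots,L$, where $L=\lceil\log_2(2d)\rceil$:
   - (a) Center the residuals $y-\hat\mu^{(l-1)}$ and apply a new uniform random permutation. Call the result $\tilde\varepsilon$.
   - (b) Minimize (3), and set $\hat\mu^{(l)}=\hat\mu_{\hat\jmath}$.
3. Return $\hat\mu^{(L)}$.

**Theorem 3** *Suppose that* (A) *and* (C) *hold and that $d\le c\gamma^4n$. Then, for every $\beta^*$,*

$$E\|\hat\mu^{(L)}-\mu\|^2\le C\gamma^{-2}\min_{j\le M}R_j+C\gamma^{-4}\rho . \tag{6}$$

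The algorithm uses neither $\sigma$ nor any other feature of the error law, and it solves $M(L+1)$ convex problems. For example, if $p/n\to0$, then (6) eventually holds with $\gamma=1/2$ for every EXP grid on which $\lambda\le a^2\lambda_{\min}/4$.

*Remark 2* Some restriction on $d$ is necessary when the error law is unknown. Take $X=I_n$ and $y=u+v$, with all coordinates independent. Let $u_i$ be uniform on $\{-1,1\}$. Let $v_i=\pm s$ with probability $1/(2s^2)$ each, and $v_i=0$ otherwise. If $v$ is the signal and $u$ the noise, soft thresholding at 1 has average risk at most $4n/s^2$. If the roles are reversed, projection onto $[-1,1]^n$ satisfies the same bound. But every estimator has

$$E\|\hat\mu-u\|^2+E\|\hat\mu-v\|^2\ge\tfrac12E\|u-v\|^2=n.$$

For large fixed $s$ and $n\to\infty$, no rule can satisfy (6) under both error laws.

## 5 Error distributions that allow exact tuning

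We now fix a known error law satisfying (C), with characteristic function $\phi$, and allow any $\mu\in\mathbb R^n$. For an estimator $f$, write $R(f,\mu)=E\|f(y)-\mu\|^2$.

Call a class of estimators *tunable* if the following holds for every $M\geq2$ and $\eta>0$. For all sufficiently large $n$ and all $f_1,\dots,f_M$ in the class, some randomized estimator $\hat\mu$ satisfies

$$R(\hat\mu,\mu)\le\min_{j\le M}R(f_j,\mu)+\eta n\qquad\text{for all }\mu\in\mathbb R^n .$$

This is the natural requirement when risks are proportional to $n$. A *simple zero* of $\phi$ is a real number $s$ with $\phi(s)=0$ and $\phi'(s)\ne0$.

**Theorem 4** *Suppose that* (C) *holds and that the error law is known.*

(i) *Fix $0<\omega<1$. The class of PLS fits with concavity at most $\omega$, over all designs, is tunable if and only if $\phi$ has no simple zero.*

(ii) *If the errors have an almost everywhere positive density, the class of all measurable estimators is tunable if and only if $\phi$ has no simple zero.*

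Part (ii) covers best subset selection, EXP with any $(\lambda,a)$, and the output of coordinate descent. The proof gives an explicit rule, which runs the candidates on a slightly perturbed response.

Gaussian, Student, Laplace and logistic errors have no zeros. A Gaussian error plus an independent uniform error has simple zeros, however small the uniform part. Adding a second independent uniform error of the same width makes the zeros double, and tunability returns.

## 6 Conclusion

For penalties with concavity below half the convexity limit, one refit per candidate suffices for tuning up to a constant factor and the remainder in (5). With iid errors and small $d/n$, the error distribution need not be known. The threshold and the order of the factor are optimal over the class of penalties with a given concavity. For a known iid error law, asymptotically exact tuning of that class is decided by the simple zeros of the characteristic function.

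The penalties in our lower bounds are periodic, so we do not claim that the threshold is sharp for EXP alone. We have not optimized the constants or studied the rule numerically. It remains open whether the lower bound $\{(1-\omega)/(1-2\omega)\}^2$ is the exact optimal factor, and whether (4) is the best remainder for heavy tails.

## Appendix

For a penalty of concavity at most $\omega<1$, put $e(\beta)=X(\beta-\beta^*)$ and

$$G(x)=\max_\beta\Big\{\langle x,e(\beta)\rangle-\tfrac12\|e(\beta)\|^2-P(\beta)\Big\}=\tfrac12\|x\|^2-\Phi(\mu+x). \tag{7}$$

The maximand plus $\frac{1-\omega}2\|e(\beta)\|^2$ is concave in $\beta$. If $\hat\beta$ is a maximizer, the maximand at $\beta$ is therefore at most $G(x)-\frac{1-\omega}2\|e(\beta)-e(\hat\beta)\|^2$. So $\Delta(x)=f(\mu+x)-\mu$ is unique. Applying this bound at $x'$, with $\beta$ a maximizer for $x$, gives

$$G(x')\ge G(x)+\langle x'-x,\Delta(x)\rangle+\frac{1-\omega}{2}\|\Delta(x')-\Delta(x)\|^2 . \tag{8}$$

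Adding (8) to its version with $x,x'$ exchanged shows that $\Delta$ is $(1-\omega)^{-1}$-Lipschitz. Hence the convex function $G$ is differentiable, with $\nabla G=\Delta$.

The function $G$ depends on $x$ only through $Hx$. Up to the end of the proof of (5), we work in the column space of $X$ and replace $\varepsilon,\varepsilon',\tilde\varepsilon$ by their projections. This changes (3) by a term that does not depend on $j$.

A *test function* is a convex 1-Lipschitz function $\psi$. Its *deviation at $x$* is $|\psi(x)-E\psi(\varepsilon)|$, where the expectation is taken with $\psi$ held fixed. The first lemma adapts the localization argument of Chatterjee (2014) and van de Geer and Wainwright (2017).

**Lemma 1** *Assume* (B). *Let $G$ be convex with 2-Lipschitz gradient, and let $r\ge0$ satisfy $E\|\nabla G(\varepsilon)\|^2\le r^2$. There are two test functions with the following property. If $V\ge\kappa$ and both deviations at $x$ are at most $V$, then*

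$$\|\nabla G(x)\|\le C(r+V),\qquad |G(x)-EG(\varepsilon)|\le C(rV+V^2). \tag{9}$$

*Proof* Let $G^*$ be the convex conjugate of $G$, which is $\frac12$-strongly convex. Put $s=2r+\kappa$ and

$$m_u(x)=\sup_{\|e\|\le u}\{\langle x,e\rangle-G^*(e)\},\qquad u\ge s .$$

By Markov's inequality, $\|\nabla G(\varepsilon)\|\le s$ with probability at least $3/4$. In particular, $G^*$ is finite somewhere in the ball of radius $s$. So $m_u$ is finite, convex and $u$-Lipschitz in $x$, and concave in $u$. The test functions are $m_s/s$ and $m_{2s}/(2s)$. Put $Q=(m_{2s}-m_s)/s\ge0$.

Fix $x$ and let $\ell=\|\nabla G(x)\|$. We have $m_u(x)=G(x)$ whenever $u\ge\ell$. If $\ell>2s$, strong convexity of $G^*$ and concavity in $u$ give

$$\tfrac14(\ell-s)^2\le G(x)-m_s(x)\le(\ell-s)Q(x).$$

Thus, in all cases,

$$\ell\le2s+4Q(x),\qquad 0\le G(x)-m_{2s}(x)\le4Q(x)^2 . \tag{10}$$

By (B), the variance of $Q(\varepsilon)$ is at most $9\kappa^2$. Since $Q(\varepsilon)=0$ with probability at least $3/4$, we get $(EQ(\varepsilon))^2\le12\kappa^2$ and $EQ(\varepsilon)^2\le21\kappa^2$. The assumption on the deviations gives $Q(x)\le3V+\sqrt{12}\,\kappa\le7V$. The first claim now follows from (10). So does the second, because

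$$|G(x)-EG(\varepsilon)|\le2sV+4Q(x)^2+4EQ(\varepsilon)^2 . \qquad\square$$

**Lemma 2** *Assume* (B). *Let $G$ be convex with 2-Lipschitz gradient, and put $r^2=E\|\nabla G(\varepsilon)\|^2$ and $b=E\nabla G(\varepsilon)$. Fix $0<t\le1$ and a vector $u$. There are six test functions with the following property. If $V\ge\kappa$ and all deviations at $x$ are at most $V$, then* (9) *holds, and*

$$\big|\,\|\nabla G(x)\|^2-r^2\big|\le C(tr^2+t^{-3}V^2), \tag{11}$$

$$|\langle u,\nabla G(x)-b\rangle|\le C(tr^2+t\|u\|^2+t^{-3}V^2). \tag{12}$$

*Proof* Let $G_t(x)=\min_w\{G(w)+\|x-w\|^2/(2t)\}$ be the Moreau envelope. It is convex, its gradient is 2-Lipschitz, and $\|\nabla G_t\|\le\|\nabla G\|$ pointwise. Apply Lemma 1 to $G$ and $G_t$ with the number $r$, and to $G(\cdot+tu)$ with the number $r+2\|u\|$. This supplies the six functions. We shall use

$$0\le G(w)-G(x)-\langle\nabla G(x),w-x\rangle\le\|w-x\|^2 . \tag{13}$$

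Put $N=2(G-G_t)/t$. Inserting (13) in the definition of $G_t$ gives

$$N\le\|\nabla G\|^2\le(1+2t)N.$$

Hence the left side of (11) is at most $2tr^2+3|N(x)-EN(\varepsilon)|$. By Lemma 1,

$$|N(x)-EN(\varepsilon)|\le Ct^{-1}(rV+V^2)\le C(tr^2+t^{-3}V^2).$$

Next put $T(x)=\{G(x+tu)-G(x)\}/t$. By (13), $0\le T-\langle u,\nabla G\rangle\le t\|u\|^2$. So the left side of (12) is at most

$$t\|u\|^2+|T(x)-ET(\varepsilon)|\le t\|u\|^2+Ct^{-1}\{(r+\|u\|)V+V^2\}.$$

This gives (12). $\square$

*Proof of Theorem 1* Let $G_j$ be the function (7) for $P_j$. Its gradient is 2-Lipschitz. Put

$$r_j^2=R_j,\qquad b_j=E\nabla G_j(\varepsilon),\qquad \Delta_j=\nabla G_j(\varepsilon),\qquad \Delta_j'=\nabla G_j(\tilde\varepsilon).$$

Let $t=c\gamma$, with the constant chosen below.

For each $j$, take the test functions of Lemma 2 with $u=b_j$, and evaluate their deviations at $\varepsilon$. Take also the test functions with $u=\Delta_j$, together with $x\mapsto\langle x,\Delta_j\rangle/\|\Delta_j\|$ (zero if $\Delta_j=0$), and evaluate their deviations at $\tilde\varepsilon$. Let $V$ be $\kappa$ plus the largest of these $13M$ deviations.

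Given $\varepsilon$, the functions in the second group are fixed, so (B) applies to their deviations at $\varepsilon'$. Passing from $\varepsilon'$ to $\tilde\varepsilon$ changes a deviation by at most $\|\tilde\varepsilon-\varepsilon'\|$. Therefore

$$EV^2\le C\big(\kappa^2+E\|\tilde\varepsilon-\varepsilon'\|^2\big). \tag{14}$$

The next steps are pathwise, and we omit the index $j$. By (9) and $\|E\varepsilon\|\le\kappa$,

$$\|\Delta\|+\|\Delta'\|\le C(r+V),\qquad |\langle\tilde\varepsilon,\Delta\rangle|\le V\|\Delta\|. \tag{15}$$

Hence $U=G(\tilde\varepsilon)-G(\varepsilon)-\langle\tilde\varepsilon,\Delta\rangle$ satisfies $|U|\le C(rV+V^2)$.

Put $\mathcal E=tr^2+t^{-3}V^2$, so that $|U|\le C\mathcal E$. By (11), both $\|\Delta\|^2$ and $\|\Delta'\|^2$ are within $C\mathcal E$ of $r^2$. By (12), (15) and $\|b\|\le r$,

$$\langle\Delta,\Delta'\rangle=\langle\Delta,\Delta'-b\rangle+\langle b,\Delta-b\rangle+\|b\|^2\ge-C\mathcal E . \tag{16}$$

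Let $S={\rm RC}-\frac12(\|\varepsilon\|^2-\|\tilde\varepsilon\|^2)$. The subtracted term is common to all candidates, so $\hat\jmath$ minimizes $S_j$. The bootstrap response is $\mu+\tilde\varepsilon+\Delta$. With $D=\nabla G(\tilde\varepsilon+\Delta)-\Delta$, formula (7) gives

$$S=G(\tilde\varepsilon+\Delta)-G(\tilde\varepsilon)-\tfrac12\|\Delta\|^2+\frac2\gamma\|D\|^2+U . \tag{17}$$

We have $\|D\|\le\|\Delta'\|+3\|\Delta\|$. Thus (13) and (15) imply

$$S\le C\gamma^{-1}(r^2+V^2). \tag{18}$$

For the lower bound, note that $(1-\omega)/2=(1+\gamma)/4$. By (8),

$$G(\tilde\varepsilon+\Delta)-G(\tilde\varepsilon)\ge\langle\Delta,\Delta'\rangle+\frac{1+\gamma}4\|\Delta-\Delta'+D\|^2 .$$

For any vector $z$, minimizing over $D$ and using $0<\gamma\le1$ gives

$$\frac{1+\gamma}4\|z+D\|^2+\frac2\gamma\|D\|^2\ge\Big(\frac4{1+\gamma}+\frac\gamma2\Big)^{-1}\|z\|^2\ge\frac{2+\gamma}8\|z\|^2 .$$

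Taking $z=\Delta-\Delta'$ in (17), we obtain

$$\begin{aligned}S&\ge\frac{2-\gamma}4\langle\Delta,\Delta'\rangle+\frac{2+\gamma}8\big(\|\Delta\|^2+\|\Delta'\|^2\big)-\frac12\|\Delta\|^2+U\\&\ge\frac\gamma4r^2-C\mathcal E .\end{aligned}$$

If the constant in $t=c\gamma$ is small enough, then

$$S\ge\frac\gamma8r^2-C\gamma^{-3}V^2 . \tag{19}$$

Apply (19) to $\hat\jmath$, and (18) to the candidate of smallest risk. This yields

$$r_{\hat\jmath}^2\le C\gamma^{-2}\min_jR_j+C\gamma^{-4}V^2 .$$

Together with (15) and (14), this proves (5).

Finally, assume (C) and return to the unprojected errors. We use the following inequality. If $\xi$ has independent coordinates in $[-\tau,\tau]$, or is a uniform random permutation of a fixed vector in $[-\tau,\tau]^n$, then every convex 1-Lipschitz $\psi$ satisfies

$$\Pr\{|\psi(\xi)-E\psi(\xi)|>z\}\le Ce^{-cz^2/\tau^2},\qquad z>0. \tag{20}$$

See Talagrand (1995) for the first case and Adamczak et al. (2016, Theorem 3.1) for the second.

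Write $\varepsilon=\xi+\zeta$, where $\xi_i=\varepsilon_i1(|\varepsilon_i|\le\tau)$. Then $\psi_j(H\varepsilon)$ differs from $\psi_j(H(\xi+E\zeta))$ by at most $\|H(\zeta-E\zeta)\|$. The latter has second moment at most $dE\zeta_1^2$. By (20) and a union bound, (B) holds with $\kappa^2=C(\tau^2\log M+dE\zeta_1^2)$. Now minimize over $\tau$. $\square$

*Proof of Theorem 2* Define

$$h(\theta)=\frac\omega2(\theta-4k)(4k+4-\theta),\qquad 4k\le\theta\le4k+4,\quad k\in\mathbb Z .$$

Then $h(\theta)+\omega\theta^2/2$ is the linear interpolant of $\omega\theta^2/2$ at the points of $4\mathbb Z$, and is convex. Take

$$P_1(\beta)=\sum_ih(\beta_i),\qquad P_2(\beta)=\sum_ih(\beta_i-2),\qquad\Theta=(4\mathbb Z)^p\cup(4\mathbb Z+2)^p .$$

The first order condition shows that $\frac12(4k\pm1-\theta)^2+h(\theta)$ is minimized at $4k\pm(1-2\omega)/(1-\omega)$. This proves the first claim.

For the second, let $J$ be uniform on $\{0,1\}$. Given $J$, let the $\beta_i^*$ be iid uniform on $\{0,4,\dots,4N-4\}+2J$. Given $J$, the first $p$ responses are iid uniform on $\{-1,1,\dots,4N-3\}+2J$, and they determine $\beta^*$. The other responses carry no information.

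With probability $(1-1/(2N))^p$, all $p$ responses belong to both sets. On that event the posterior puts equal mass on two vectors that differ by 2 in every coordinate. So every estimator has posterior risk at least $p$ there. Let $N\to\infty$. $\square$

*Proof of Theorem 3* If $\Pi$ is a uniform random permutation matrix and the entries of $w$ sum to zero, then

$$E\Pi w=0,\qquad E(\Pi w)(\Pi w)^{\rm T}=\frac{\|w\|^2}{n-1}\Big(I-\frac{\mathbf 1\mathbf 1^{\rm T}}n\Big).$$

Consequently,

$$E\|H\Pi w\|^2\le\frac d{n-1}\|w\|^2 . \tag{21}$$

Condition on the order statistics $\mathcal O$ of the errors, and let $\Pi$ be the permutation used in round $l$. Then $\varepsilon$ and $\varepsilon'=\Pi\varepsilon$ are independent uniform rearrangements of the same vector. We apply Theorem 1 to this conditional law. The expectation of the smallest conditional risk is at most $\min_jR_j$.

To check (B), split $\varepsilon=\xi+\zeta$ as above, and use bars for averages of coordinates. Compare $\psi_j(H\varepsilon)$ with $\psi_j(H(\xi+\bar\zeta\mathbf 1))$. By (20) and (21), condition (B) holds given $\mathcal O$ with

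$$\kappa^2=n\bar\varepsilon^2+C\tau^2\log M+\frac{Cd}{n-1}\|\zeta-\bar\zeta\mathbf 1\|^2 .$$

Since $\sigma^2\le C\rho$, a suitable $\tau$ gives $E\kappa^2\le C\rho$.

With $v=\hat\mu^{(l-1)}-\mu$, we have $\tilde\varepsilon-\varepsilon'=-\bar\varepsilon\mathbf 1-\Pi(v-\bar v\mathbf 1)$. As $\Pi$ is independent of $(\varepsilon,v)$, (21) gives

$$E\|H(\tilde\varepsilon-\varepsilon')\|^2\le\sigma^2+\frac d{n-1}E\|v\|^2 .$$

Thus $\mathcal R_l=E\|\hat\mu^{(l)}-\mu\|^2$ satisfies

$$\mathcal R_l\le C\gamma^{-2}\min_jR_j+C\gamma^{-4}\rho+\frac{Cd}{\gamma^4(n-1)}\mathcal R_{l-1}.$$

The last coefficient is at most $1/2$ if $c$ is small enough. Iterate, and use $2^{-L}\mathcal R_0=2^{-L}\sigma^2d\le\sigma^2$. $\square$

For Theorem 4 we need an approximate Stein formula. The Fourier multiplier $\phi'/\phi$ behind it appears in Raphan and Simoncelli (2011). The next lemma is a case of the Beurling–Pollard theorem (Pollard 1953); we include a direct proof.

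**Lemma 3** *Let $q$ be a density with finite variance whose characteristic function $\phi$ has no simple zero. For every $\alpha>0$ there is a bounded, compactly supported real function $k$ with $\|k*q-xq\|_1\le\alpha$.*

*Proof* The Fourier transform of $xq(x)$ is $-i\phi'$, which is continuously differentiable. By convolving with an approximate identity, we may replace it by $F=-i\phi'\chi$, where $\chi$ is smooth and compactly supported. The $L^1$ error can be made arbitrarily small.

Let $F_z$ be obtained by soft thresholding the real and imaginary parts of $F$ at level $z>0$. The derivative of a real $C^1$ function vanishes almost everywhere on its zero set. So $F_z\to F$ in the Sobolev space $W^{1,2}$ as $z\downarrow0$. By the Cauchy–Schwarz inequality and Plancherel's theorem, the inverse Fourier transform maps $W^{1,2}$ boundedly into $L^1$.

On the compact support of $F_z$ we have $\phi'\ne0$, and hence $\phi\ne0$. Thus $F_z/\phi$, extended by zero, belongs to $W^{1,2}$. It is the transform of some $k\in L^1$, and $k*q$ has transform $F_z$. Take $z$ small, take the real part of $k$, and truncate it. $\square$

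*Proof of Theorem 4*

**Sufficiency in (ii).** Let $q$ be the error density, and add $f_0(y)=y$ to the candidates. We will choose $\theta\in(0,1/8]$, $B$, $\alpha$ and $m$, in that order, independently of $n$, $\mu$ and the candidates. Take $k$ from Lemma 3, supported in $[-T,T]$.

Draw independent $\delta_i\sim{\rm Bernoulli}(m/n)$ and $U_i$ uniform on $[-T,T]$, and set

$$y_i^+=y_i+\delta_iU_i,\qquad e=y^+-\mu,\qquad W_i=\frac{2Tn}m\,\delta_i\,k(U_i).$$

Put $g_j=f_j(y^+)-y^+$, and let $[g_j]$ be $g_j$ with its coordinates clipped to $[-B,B]$. Choose $\hat\jmath\in\{0,\dots,M\}$ to minimize

$$S_j=\|g_j\|^2+2\langle W,[g_j]\rangle,$$

and return $f_{\hat\jmath}(y^+)$.

Let $\nu$ be the density of $U_1$. Then $e_i$ has density $q_n=q+(m/n)(q*\nu-q)$. Given $e$, the $W_i$ are independent with means $w(e_i)$, where $w=(k*q)/q_n$. Also

$$E|w(e_1)-e_1|=\|k*q-xq_n\|_1\le\alpha+o(1),\qquad EW_1^2\le A_kn/m,$$

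where $A_k$ depends only on $k$ and $T$. Each $[g_j]$ is a function of $e$. Bounding the conditional mean and variance separately, we find that $\Xi=\max_j|\langle W-e,[g_j]\rangle|$ satisfies

$$E\Xi/n\le B\alpha+MB\sqrt{A_k/m}+o(1). \tag{22}$$

For real numbers $x$ and $g$, considering the cases $|x|\le\theta B$ and $|x|>\theta B$ gives

$$|xg|\,1(|g|>B)\le\theta g^2+\frac{x^2}{4\theta}1(|x|>\theta B).$$

Put $\ell_j=\|f_j(y^+)-\mu\|=\|g_j+e\|$. Since $\|g_j\|^2\le2\ell_j^2+2\|e\|^2$, it follows that

$$\big|S_j+\|e\|^2-\ell_j^2\big|\le4\theta\ell_j^2+\Lambda,$$

where

$$\Lambda=4\theta\|e\|^2+\frac1{2\theta}\sum_ie_i^21(|e_i|>\theta B)+2\Xi .$$

As $\ell_0=\|e\|$ and $\theta\le1/8$, we obtain

$$\ell_{\hat\jmath}^2\le\min_j\ell_j^2+16\theta\|e\|^2+4\Lambda .$$

By (22), the parameters can be chosen so that the last two terms have expectation at most $\eta n/2$ for large $n$.

It remains to compare $e$ with $\varepsilon$. Since $q>0$ almost everywhere, $h=(q*\nu)/q-1$ belongs to $L^1(q)$, and $q_n=(1+mh/n)q$. By dominated convergence,

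$$n\int(\sqrt{q_n}-\sqrt q)^2\le\int\min\{m^2h^2/n,\;m|h|\}\,q\longrightarrow0 .$$

Hence the total variation distance between the laws of $e$ and $\varepsilon$ tends to zero. The function

$$\Psi(x)=n^{-1}\min_{0\le j\le M}\|f_j(\mu+x)-\mu\|^2$$

is at most $\|x\|^2/n$, and $\|e\|^2/n\to\sigma^2$ in $L^1$. Truncating $\Psi$ at $2\sigma^2$ gives

$$E\Psi(e)\le E\Psi(\varepsilon)+o(1)\le n^{-1}\min_jR(f_j,\mu)+o(1),$$

uniformly in $\mu$ and the candidates. This proves sufficiency in (ii).

**Sufficiency in (i).** Include $f_0$ again, so that the smallest risk is at most $\sigma^2n$. Add independent $N(0,s^2)$ variables to the responses. The new errors have a positive density, and their characteristic function still has no simple zero. By the Lipschitz property, each root risk changes by at most $s\sqrt n/(1-\omega)$. Apply the case just proved, with $s$ small.

**Necessity.** Let $s>0$ be a simple zero, and write $E[\varepsilon_1e^{is\varepsilon_1}]=be^{-i\vartheta}$, where $b=|\phi'(s)|>0$. Fix $0<z\le\min(b/2,\omega/s)$. Take $X=I_n$, and apply coordinatewise the increasing functions

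$$f_\pm(v)=v\mp z\cos(sv+\vartheta).$$

These are the PLS fits for the separable penalties whose derivatives are $f_\pm^{-1}(x)-x$. The second derivatives of these penalties are at least $1/(1+\omega)-1\ge-\omega$.

Let $w$ be the uniform density on $[0,N]$, where $N$ is a multiple of $2\pi/s$. Put $\pi_\pm(x)=w(x)(1\pm\cos sx)$. Choose a sign at random, and draw the $\mu_i$ iid from the corresponding density. Since $\int e^{isx}\pi_\pm(x)\,dx=\pm1/2$, the average risk of $f_\pm$ under $\pi_\pm$ is at most $n(\sigma^2-zb+z^2)$. So the prior mean of $\min_\pm R(f_\pm,\mu)$ is at most $n(\sigma^2-zb/2)$.

Now put $q_\pm(v)=E\pi_\pm(v-\varepsilon_1)$ and $u_\pm(v)=E[\varepsilon_1\pi_\pm(v-\varepsilon_1)]$. Because $\phi(s)=0$ and $E\varepsilon_1=0$,

$$\begin{aligned}q_+(v)-q_-(v)&=2E\big[\{w(v-\varepsilon_1)-w(v)\}\cos\{s(v-\varepsilon_1)\}\big],\\u_+(v)+u_-(v)&=2E\big[\varepsilon_1\{w(v-\varepsilon_1)-w(v)\}\big].\end{aligned}$$

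Since $\|w(\cdot-x)-w\|_1\le2|x|/N$, the $L^1$ norms of these functions are at most $4\sigma/N$ and $4\sigma^2/N$. Also $\|u_-\|_1\le\sigma$. Under the mixed prior, therefore,

$$E|E(\varepsilon_1\mid y)|=\tfrac12\big\|u_+\otimes q_+^{\otimes(n-1)}+u_-\otimes q_-^{\otimes(n-1)}\big\|_1\le\frac{2n\sigma^2}N .$$

Fix $n$ and let $N\to\infty$. By conditional Jensen's inequality, the variables $\{E(\varepsilon_1\mid y)\}^2$ are uniformly integrable, so their expectations tend to zero. The Bayes risk, $n[\sigma^2-E\{E(\varepsilon_1\mid y)\}^2]$, therefore tends to $n\sigma^2$. Hence, for every $n$, every randomized estimator satisfies

$$\sup_\mu\Big\{R(\hat\mu,\mu)-\min_\pm R(f_\pm,\mu)\Big\}\ge\frac{zb}{2}\,n .$$

This proves necessity in both (i) and (ii). $\square$

## References

Adamczak, R., Chafaï, D., Wolff, P. (2016). Circular law for random matrices with exchangeable entries. *Random Structures and Algorithms*, *48*, 454–479.

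Averkamp, R., Houdré, C. (2006). Stein estimation for infinitely divisible laws. *ESAIM: Probability and Statistics*, *10*, 269–276.

Bellec, P. C. (2018). Optimal bounds for aggregation of affine estimators. *Annals of Statistics*, *46*, 30–59.

Bellec, P. C., Zhang, C.-H. (2021). Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *Annals of Statistics*, *49*, 1864–1903.

Breiman, L. (1992). The little bootstrap and other methods for dimensionality selection in regression: X-fixed prediction error. *Journal of the American Statistical Association*, *87*, 738–754.

Breiman, L. (1996). Heuristics of instability and stabilization in model selection. *Annals of Statistics*, *24*, 2350–2383.

Chatterjee, S. (2014). A new perspective on least squares under convex constraint. *Annals of Statistics*, *42*, 2340–2381.

Efron, B. (2004). The estimation of prediction error: covariance penalties and cross-validation. *Journal of the American Statistical Association*, *99*, 619–632.

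Fan, J., Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. *Journal of the American Statistical Association*, *96*, 1348–1360.

Fathi, M., Goldstein, L., Reinert, G., Saumard, A. (2022). Relaxing the Gaussian assumption in shrinkage and SURE in high dimension. *Annals of Statistics*, *50*, 2737–2766.

Freedman, D., Lane, D. (1983). A nonstochastic interpretation of reported significance levels. *Journal of Business and Economic Statistics*, *1*, 292–298.

Oliveira, N. L., Lei, J., Tibshirani, R. J. (2021). Unbiased risk estimation in the normal means problem via coupled bootstrap techniques. arXiv:2111.09447.

Pollard, H. (1953). The harmonic analysis of bounded functions. *Duke Mathematical Journal*, *20*, 499–512.

Raphan, M., Simoncelli, E. P. (2011). Least squares estimation without priors or supervision. *Neural Computation*, *23*, 374–420.

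Talagrand, M. (1995). Concentration of measure and isoperimetric inequalities in product spaces. *Publications Mathématiques de l'IHÉS*, *81*, 73–205.

van de Geer, S., Wainwright, M. J. (2017). On concentration for (regularized) empirical risk minimization. *Sankhyā A*, *79*, 159–200.

van der Vaart, A. W., Dudoit, S., van der Laan, M. J. (2006). Oracle inequalities for multi-fold cross validation. *Statistics and Decisions*, *24*, 351–371.

Wang, Y., Fan, Q., Zhu, L. (2018). Variable selection and estimation using a continuous approximation to the $L_0$ penalty. *Annals of the Institute of Statistical Mathematics*, *70*, 191–214.

Yang, Y. (2005). Can the strengths of AIC and BIC be shared? A conflict between model identification and regression estimation. *Biometrika*, *92*, 937–950.

Zhang, C.-H. (2010). Nearly unbiased variable selection under minimax concave penalty. *Annals of Statistics*, *38*, 894–942.
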